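# The Frequency Cutoff for Break Point Detection in Functional Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain signals cut into epochs form a sequence of zero-mean curves, and breaks in their covariance are often sought one frequency band at a time. We determine how far up the spectrum this can succeed. Consider $N$ curves with at most one break, bounded away from the ends of the sample. Suppose that they are $L^p$-$m$-approximable at rate $m^{-b}$ and that their Fourier coefficients obey an $L^p$ envelope with variances $j^{-\gamma}$, where $p\ge4$, $b>1$ and $\gamma>1$ are known. We find the minimax Hilbert–Schmidt detection boundary in each octave band, up to constants. Breaks of fixed relative size can be detected and located at frequencies $o(N^\omega)$, where

$$\frac1\omega=\frac{\gamma-1}{2b}+\frac1{2b+1}.$$

From frequency $N^\omega$ on, no procedure can reliably detect or locate all breaks of a certain fixed relative size. At the cutoff, the minimax location error jumps by a power of $N$. The obstruction is a stationary process of ARCH type that imitates a break. For linear processes with independent innovation coordinates and bounded fourth moments, a different test works beyond the cutoff by a power of $N$.

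## 1 Introduction

Jiao, Frostig and Ombao (2020) proposed a CUSUM test for a break in the covariance of weakly dependent curves, and used it to date the effect of a stroke on rat local field potentials. They noted that signals spread over many frequencies require many eigenvalues in the null distribution, and they suggested treating frequency bands separately. They left open how to deal with this curse of dimensionality. It is therefore natural to ask whether it belongs to their method or to the problem, and how many curves a given band requires.

The usual dependence condition in this area is $L^p$-$m$-approximability (Aue et al., 2009; Hörmann and Kokoszka, 2010). Limit theory under conditions of this kind is available for breaks in the functional mean (Aue et al., 2018) and covariance (Stoehr et al., 2019; Dette and Kokot, 2020). That theory concerns a fixed process and does not say which bands are accessible.

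Minimax theory for covariances has mostly assumed independence. Cai and Ma (2013) found the Frobenius-norm rate for one-sample testing. Wang et al. (2021) and Moen (2024) studied breaks in operator norm. Luo et al. (2026) obtained optimal localization in operator norm under geometric mixing, with a sample size exceeding the dimension and a lower bound from independent data. For breaks in the mean, Liu et al. (2021) showed that Gaussian serial dependence can change the minimax rate. We know of no earlier result that determines the cost of serial dependence for covariance breaks.

For curves of effective dimension $r$ and memory length $\ell$, we prove that the detection boundary for a covariance break $\Delta$ is

$$\|\Delta\|_{\mathcal S}^2\asymp r\min(\psi,1),\qquad \psi=\frac{\ell}{N}+\sqrt r\Big(\frac{\ell}{N}\Big)^{b+1/2}.\tag{1.1}$$

The first term is the rate for $N/\ell$ independent curves. The second term is new, and it produces the frequency cutoff. Under the assumptions of Section 2, the results are as follows.

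- A CUSUM of squared inner products attains (1.1) without estimating any eigenvalue. Above the boundary it also locates the break at the minimax rate.
- Below the boundary, a stationary sequence is almost indistinguishable from a random break. Detection fails, and in the worst case the location can only be guessed.
- For linear processes the second term disappears, however large $r$ is.
- For curves with a power-law spectrum, these results give the boundary in each octave band and the cutoff $N^\omega$.

Several ingredients come from earlier work. Squared inner products were used for covariance testing by Li and Chen (2012). Estimating a direction from the two ends of the sample, leaving gaps, and scanning the middle is the design of Gao et al. (2023) for means. Differencing to estimate lagged quantities appears, for example, in Wang et al. (2026). The confusion between variance breaks and persistent volatility goes back to Lamoureux and Lastrapes (1990) and Mikosch and Stărică (2004), and Pitt and Walker (2005) built volatility models from conjugate priors. Our lower bound turns that confusion into a sharp rate.

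Section 2 describes the model, and Section 3 states the general results. Section 4 applies them to frequency bands, and Section 5 discusses their limits. All proofs are in the supplement that follows.

## 2 Preliminaries

Let $\mathcal H$ be a separable real Hilbert space, such as $L^2[0,1]$, with norm $|\cdot|$. Write $\|W\|_p=(E|W|^p)^{1/p}$. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal S}$, and its inner product is also written $\langle\cdot,\cdot\rangle$. We abbreviate an average over $i$ by $\operatorname{av}_i$.

Let $\{\epsilon_i:i\in\mathbb Z\}$ be i.i.d., and define two jointly stationary, zero-mean sequences

$$Y_i^{(g)}=f_g(\epsilon_i,\epsilon_{i-1},\ldots),\qquad g=1,2.$$

We observe $Y_1,\ldots,Y_N$, where $Y_i=Y_i^{(1)}$ for $i\le k^*$ and $Y_i=Y_i^{(2)}$ for $i>k^*$. For a fixed $\theta_0\in(0,1/4]$, the change point lies in

$$\mathbb K=\{k\in\mathbb N:\theta_0N\le k\le(1-\theta_0)N\}.$$

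Put $X_i^{(g)}=Y_i^{(g)}\otimes Y_i^{(g)}$, $C^{(g)}=EX_0^{(g)}$ and $\Delta=C^{(1)}-C^{(2)}$. The null hypothesis is $H_0:f_1=f_2$.

Let $Y^{(g)}_{i,m}$ be obtained from $Y_i^{(g)}$ by replacing $\epsilon_{i-m},\epsilon_{i-m-1},\ldots$ with independent copies. Fix $p\ge4$ and $b>1$.

**Assumption 1.** For given $r,\ell\ge1$, and for $g=1,2$, all $u\in\mathcal H$ and all $m\ge1$,

$$\|\langle Y_0^{(g)},u\rangle\|_p\le|u|,\qquad \|Y_0^{(g)}\|_p\le\sqrt r,\qquad \|Y_0^{(g)}-Y_{0,m}^{(g)}\|_p\le\sqrt r\,(\ell/m)^b.$$

The class of such models is denoted by $\mathcal P(r,\ell)$. The first bound fixes the scale. The second bounds the total variance, so $r$ is an effective dimension. The third is $L^p$-$m$-approximability with a polynomial rate. No eigenvalue gaps, separability or independence of scores are assumed. Every model has $\|\Delta\|_{\mathcal S}^2\le2r$.

Write $\bar N=N/\ell$, and define $\psi$ by (1.1). The constants $c,K,N_0$, and those implied by $\lesssim$, depend only on $p,b,\theta_0$ and on the fixed quantities $\alpha,\delta,\gamma,\kappa_4$ where these appear. They never depend on $N$, $r$ or $\ell$. We assume $N\ge N_0$ throughout. Tests and estimators may be randomized.

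## 3 Main results

### 3.1 Detection and testing procedure

Suppose that $\psi\le1$, and define

$$q(x)=\begin{cases}x^2,&r\le\bar N^{2b},\\ \min(x^2,r/\psi),&r>\bar N^{2b}.\end{cases}$$

Let $n=\lfloor\theta_0N/8\rfloor$, and draw $u_0$ uniformly from $\{0,\ldots,n-1\}$, independently of the data. Consider the integer intervals

$$I_-=u_0+(0,n],\qquad I=u_0+(2n,N-3n],\qquad I_+=u_0+(N-2n,N-n].$$

Each curve in the middle interval receives the score

$$\xi_i=\operatorname{av}_{j\in I_-}q(\langle Y_i,Y_j\rangle)-\operatorname{av}_{j\in I_+}q(\langle Y_i,Y_j\rangle),\qquad i\in I.$$

With $\bar\xi=\operatorname{av}_{i\in I}\xi_i$, set

$$S(k)=\sum_{i\in I,\ i\le k}(\xi_i-\bar\xi),\qquad \widehat T=\frac1{|I|}\max_{k\in I}S(k).$$

The estimated change point $\hat k$ is the smallest maximizer of $S$.

**Theorem 1.** Suppose that Assumption 1 holds and $\psi\le1$. Let $x>0$.

(a) If $\Delta=0$, then $P(\widehat T>x)\le Kr\psi/x$.

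(b) If $\|\Delta\|_{\mathcal S}^2\ge8x/\theta_0$, then $P(\widehat T\le x)\le Kr\psi/\|\Delta\|_{\mathcal S}^2$.

Thus the threshold $x=Kr\psi/\alpha$ gives level $\alpha$, and the power is at least $1-\alpha$ once $\|\Delta\|_{\mathcal S}^2$ exceeds a constant multiple of $r\psi$. Part (a) allows the fourth moments and the dependence structure to change at $k^*$.

### 3.2 A stationary sequence that imitates a break

**Theorem 2.** Let $\delta\in(0,1)$ and $2\le r\le\dim\mathcal H$. There are a stationary model in $\mathcal P(r,\ell)$, with sample law $P_0$, and a prior on pairs $(f_1,f_2)$ in $\mathcal P(r,\ell)$, with the following properties.

(a) Every pair in the support of the prior has Gaussian marginals and satisfies $\|\Delta\|_{\mathcal S}^2\ge cr\min(\psi,1)$.

(b) Let $Q_k$ be the sample law when the pair is drawn from the prior and the break is at $k$. Then

$$d_{\rm TV}\Big(P_0,\ \frac1{N-1}\sum_{k=1}^{N-1}Q_k\Big)\le\delta.$$

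If $\ell=1$, each pair generates independent Gaussian curves, and the stationary sequence is a martingale difference.

**Corollary 1.** Under the conditions of Theorem 2, every test of level $\alpha$ over $\mathcal P(r,\ell)$ has power at most $\alpha/(1-2\theta_0)+\delta$ at some model with $k^*\in\mathbb K$ and $\|\Delta\|_{\mathcal S}^2\ge cr\min(\psi,1)$.

Together with Theorem 1, this establishes (1.1). The second term of $\psi$ dominates when $r>\bar N^{2b-1}$.

**Remark 1.** The second term has a simple explanation. Take $\ell=1$. A random covariance at squared distance $r\tau$ from the identity moves each curve by about $\sqrt{r\tau}$. An imitation only needs to follow the *predictive* covariance given the earlier curves, which moves each curve by about $\sqrt N\tau$. Assumption 1 permits a movement of $\sqrt rN^{-b}$. Equating the last two quantities gives $\tau=\sqrt rN^{-b-1/2}$.

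### 3.3 Linear processes

**Assumption 2.** The innovations are $\epsilon_i=(\zeta_{i,a})_{a\ge1}$. Their coordinates are independent, with mean zero, variance one and fourth moments at most $\kappa_4$, where $\kappa_4\ge3$. Moreover,

$$Y_i^{(g)}=\sum_{h\ge0}\sum_{a\ge1}c^{(g)}_{h,a}\zeta_{i-h,a},\qquad c_{h,a}^{(g)}\in\mathcal H,\qquad\sum_{h,a}|c_{h,a}^{(g)}|^2<\infty.$$

This covers causal Gaussian functional autoregressions and moving averages. Put

$$I_1=(0,n],\quad I_2=(4n,5n],\quad I_3=(N-7n,N-6n],\quad I_4=(N-3n,N-2n].$$

With $G_{ij}=\langle Y_i,Y_j\rangle$, define

$$T_{ll'}=\tfrac12\operatorname{av}_{i\in I_l,\,j\in I_{l'}}(G_{ij}-G_{i+2n,j+2n})^2,\qquad \widehat T_{\rm lin}=T_{12}-T_{14}-T_{32}+T_{34}.$$

**Theorem 3.** Under Assumptions 1 and 2, with $\ell\le N$,

$$E\big|\widehat T_{\rm lin}-\|\Delta\|_{\mathcal S}^2\big|\le K\Big\{\|\Delta\|_{\mathcal S}\sqrt{r/\bar N}+r/\bar N\Big\}.$$

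Hence a level $\alpha$ test has power at least $1-\alpha$ once $\|\Delta\|_{\mathcal S}^2$ exceeds a constant multiple of $r/\bar N$, for every $r$. If $\ell=1$ and $2\le r\le\dim\mathcal H$, this rate is optimal: Corollary 1 holds within independent Gaussian models, with $1/N$ in place of $\min(\psi,1)$.

Linear dependence can shift the mean of $G_{ij}$ a long way, but it barely changes its variance. Differencing at a fixed lag removes the shift.

### 3.4 Accuracy of the estimated change point

**Theorem 4.** Suppose that Assumption 1 holds, $\psi\le1$ and $\Delta\ne0$. For every $w\ge1$,

$$P(|\hat k-k^*|\ge w)\le K\,\frac{r\psi+\ell r/w}{\|\Delta\|_{\mathcal S}^2}.$$

**Theorem 5.** Let $2\le r\le\dim\mathcal H$, and let $\tilde k$ be any estimator.

(a) Let $\delta\in(0,1)$, $r\ge K$ and $w>0$. Some model in $\mathcal P(r,\ell)$ has $\|\Delta\|_{\mathcal S}^2\ge cr\min(\psi,1)$ and

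$$P(|\tilde k-k^*|\le wN)\le\frac{2w}{1-2\theta_0}+\delta.$$

(b) Let $Kr/\bar N\le\varrho^2\le cr$. Some model in $\mathcal P(r,\ell)$ has $\|\Delta\|_{\mathcal S}=\varrho$ and

$$P(|\tilde k-k^*|\ge c\ell r/\varrho^2)\ge1/4.$$

**Remark 2.** The bound in (a) is essentially the success probability of a guess made without data. Suppose that $r/\bar N^{2b-1}\to\infty$ and $\psi\to0$. At a large multiple of the boundary, the location error has order $\ell/\psi=o(N)$. At a small multiple, it has order $N$. The minimax rate is thus discontinuous at the boundary.

## 4 Application to frequency bands

Let $\{\phi_j:j\ge1\}$ be the Fourier basis of $L^2[0,1]$, and fix $\gamma>1$. We now consider a single class of functional time series, which does not depend on $N$.

**Assumption 3.** For $g=1,2$, all $u\in L^2[0,1]$ and all $m\ge1$,

$$\|\langle Y_0^{(g)},u\rangle\|_p^2\le\sum_{j\ge1}j^{-\gamma}\langle u,\phi_j\rangle^2,\qquad\|Y_0^{(g)}-Y_{0,m}^{(g)}\|_p\le m^{-b}.$$

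Let $\Pi_D$ project onto the octave band spanned by $\{\phi_j:D\le j<2D\}$. The relative size of the break in this band is

$$\varepsilon_D=D^{\gamma-1/2}\|\Pi_D\Delta\Pi_D\|_{\mathcal S}.$$

For example, changing the variance of every coefficient in the band by $\varepsilon j^{-\gamma}$ gives $\varepsilon_D\asymp\varepsilon$. With $\omega$ as in the abstract, put

$$\ell_D=D^{(\gamma-1)/(2b)},\qquad\psi_D=\frac{\ell_D}{N}+\Big(\frac{D^{1/\omega}}{N}\Big)^{b+1/2}.$$

We apply the procedures of Section 3 to the filtered curves $D^{\gamma/2}\Pi_DY_i$, with $r=D$ and $\ell=\ell_D$.

**Theorem 6.** Consider the class of models satisfying Assumption 3, and let $D\ge2$.

(a) The minimax detection boundary for $\varepsilon_D^2$ has order $\min(\psi_D,1)$, in the sense of Theorem 1 and Corollary 1. The lower bound applies to tests that use the complete curves.

(b) Fix $\varepsilon>0$, and suppose that $D=o(N^\omega)$. There is a test whose level tends to zero and whose power tends to one uniformly over $\varepsilon_D\ge\varepsilon$. Uniformly over these alternatives, $|\hat k-k^*|=O_P(\ell_D)$. This order is optimal if $\varepsilon\le c$.

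(c) Let $\delta\in(0,1)$ and $D\ge N^\omega$. Every level $\alpha$ test has power at most $\alpha/(1-2\theta_0)+\delta$ at some model with $\varepsilon_D\ge c$. For every estimator and every $w>0$, some model with $\varepsilon_D\ge c$ has $P(|\tilde k-k^*|\le wN)\le2w/(1-2\theta_0)+\delta$.

(d) Under Assumption 2 as well, the testing conclusion of (b) holds for $D=o(N^{2b/(\gamma-1)})$. For independent Gaussian curves, it holds for every sequence of bands.

For a small fixed $\varepsilon$, the location error at a small multiple of $N^\omega$ has order $N^{1-\omega/(2b+1)}$. At $N^\omega$ it has order $N$. When $\gamma=4$ and $b=3/2$, for instance, the cutoff is $N^{4/5}$ and the error jumps from $N^{4/5}$ to $N$. Linear models remain testable at all frequencies $o(N)$.

**Remark 3.** No further factor is lost by searching over bands for breaks of a fixed size. Suppose that $\psi_{D_1}\le1$, and test every dyadic $D\le D_1$ with threshold $\theta_0\varepsilon^2D/8$. The $\psi_D$ grow geometrically. By Theorem 1, the probability of rejecting in any band with $\varepsilon_D=0$, or accepting in any band with $\varepsilon_D\ge\varepsilon$, is at most $K\psi_{D_1}/\varepsilon^2$.

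## 5 Conclusion and Future Work

Under polynomial approximability, the curse of dimensionality in covariance break detection belongs to the problem itself. It persists for procedures that estimate no long-run eigenvalues, and it is absent for independent Gaussian curves. Filtering into octave bands is rate optimal for breaks within a band, and the accessible frequencies end at order $N^\omega$.

The results are worst-case statements for one interior break and a known zero mean. The thresholds use the parameters of the class and constants that we have not optimized, and we report no numerical study. The linear rate is proved optimal only for $\ell=1$. Its optimality for larger $\ell$ remains open, as does the boundary for changes in the covariance between distant bands.

## Supplementary material: proofs

Write $\nu=\bar N^{-b}$. Assumption 1 gives $\|C^{(g)}\|_{\rm op}\le1$ and $\|C^{(g)}\|_{\mathcal S}^2\le r$. It also gives, for $W$ independent of $Y_0^{(g)}$,

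$$\|\langle Y_0^{(g)},W\rangle\|_s\le\|W\|_s,\qquad s\in\{2,4\}.\tag{S1}$$

In Sections S.1, S.2 and S.4 we have $\bar N\ge1$, so $\nu\le1/\bar N$.

### S.1 Two lemmas

The first lemma uses the standard decomposition into finitely dependent sequences; compare Berkes et al. (2013).

**Lemma 1.** There is a positive operator $\mathcal L$ on the space of Hilbert–Schmidt operators, with $\operatorname{tr}\mathcal L\lesssim\ell r^2$ and $\|\mathcal L\|_{\mathcal S}\lesssim\ell r$, such that for $g=1,2$ and all $B$ and $m$,

$$E\max_{k\le m}\Big(\sum_{i=1}^k\langle B,X_i^{(g)}-C^{(g)}\rangle\Big)^2\le m\langle\mathcal LB,B\rangle.$$

The same bound holds for sums running backward in time.

*Proof.* We treat one regime and drop $g$. The operators for the two regimes can then be added.

Let $m_j=2^j\lceil\ell\rceil$ and $\mathcal F_{i,j}=\sigma(\epsilon_i,\ldots,\epsilon_{i-m_j+1})$. Put

$$W_{i,0}=E(X_i\mid\mathcal F_{i,0})-C,\qquad W_{i,j}=E(X_i\mid\mathcal F_{i,j})-E(X_i\mid\mathcal F_{i,j-1})\quad(j\ge1).$$

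Then $X_i-C=\sum_jW_{i,j}$ in $L^2$. Let $\mathcal V_j=\operatorname{Cov}(W_{0,j})$.

For fixed $j$, the $W_{i,j}$ in one residue class of $i$ modulo $m_j$ are independent. Doob's inequality in each class gives, in either direction of time,

$$\Big\|\max_{k\le m}\Big|\sum_{i=1}^k\langle B,W_{i,j}\rangle\Big|\Big\|_2\le2\sqrt{mm_j}\,\langle\mathcal V_jB,B\rangle^{1/2}.$$

Sum over $j$ and apply Cauchy–Schwarz, using $\sum_j2^{-j(b-1)/2}<\infty$. This gives the stated inequality with

$$\mathcal L=K\ell\sum_{j\ge0}2^{j(1+b)/2}\mathcal V_j.$$

It remains to bound $\mathcal V_j$. Write $\mathcal M(\Xi)=E(\Xi\otimes\Xi)$. For $j\ge1$, set $\tilde Y=Y_{0,m_{j-1}}$ and $F=Y_0-\tilde Y$. Then

$$W_{0,j}=E(F\otimes Y_0+\tilde Y\otimes F\mid\mathcal F_{0,j}),\qquad\text{so}\qquad\mathcal V_j\preceq2\mathcal M(F\otimes Y_0)+2\mathcal M(\tilde Y\otimes F).$$

Both terms have trace $\lesssim r^22^{-2jb}$. Let primes denote an independent copy. By (S1),

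$$\|\mathcal M(F\otimes Y_0)\|_{\mathcal S}^2=E\langle F,F'\rangle^2\langle Y_0,Y_0'\rangle^2\le(2\|F\|_4)^2\,r\lesssim r^22^{-2jb}.$$

The other term is bounded in the same way. Similarly, $\mathcal V_0\preceq\mathcal M(Y_0\otimes Y_0)$ has trace at most $r^2$ and Hilbert–Schmidt norm at most $r$. Since $b>1$, the series defining $\mathcal L$ has the required bounds. ∎

A *stretch* will mean between $n$ and $N$ consecutive terms of a copy of either stationary sequence. Its sample covariance $\widehat C=\operatorname{av}_iX_i$ satisfies

$$\operatorname{Cov}(\widehat C)\preceq\mathcal L/n.\tag{S2}$$

For two independent stretches, we claim that

$$E\|\widehat C\|_{\mathcal S}^2+E\operatorname{tr}\{(\widehat C\widehat C')^2\}\lesssim h^2,\qquad h^2:=r+r^2/\bar N.\tag{S3}$$

The first term is covered by (S2). For the second, write $\widehat C=C+\Xi$ and $\widehat C'=C'+\Xi'$, and expand. Terms linear in $\Xi$ or in $\Xi'$ have mean zero. The term containing neither is at most $r$. The two terms quadratic in only one of them are bounded by $E\|\Xi\|_{\mathcal S}^2$ and $E\|\Xi'\|_{\mathcal S}^2$. Finally, in an orthonormal basis,

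$$E\operatorname{tr}(\Xi\Xi'\Xi\Xi')=\sum_{i,j,k,l}E(\Xi_{ij}\Xi_{kl})E(\Xi'_{jk}\Xi'_{li})\le\|\mathcal L/n\|_{\mathcal S}^2\lesssim r^2/\bar N^2.$$

This proves (S3).

**Lemma 2.** Suppose that $\psi\le1$. Let $(U_i)$ and $(V_j^*)$ be independent stretches. Let $V_j=V_j^*+F_j$, where $\|F_j\|_4\lesssim\sqrt r\,\nu$ and the $F_j$ may depend arbitrarily on both stretches. Put

$$R_{ij}=q(\langle U_i,V_j\rangle)-\langle U_i,V_j^*\rangle^2.$$

Then

$$E\operatorname{av}_i|\operatorname{av}_jR_{ij}|+E\operatorname{av}_j|\operatorname{av}_iR_{ij}|\lesssim r\psi.$$

*Proof.* Write $x_{ij}=\langle U_i,V_j^*\rangle$ and $e_{ij}=\langle U_i,F_j\rangle$. Let $\widehat C$ and $\widehat C'$ be the sample covariances of $U$ and $V^*$.

*Case $r\le\bar N^{2b}$.* Here $R_{ij}=2x_{ij}e_{ij}+e_{ij}^2$. Also $\sqrt r\,\nu\le1$ and $h\sqrt r\,\nu\le r\psi$. By (S3),

$$E\operatorname{av}_{i,j}e_{ij}^2\le E\big(\|\widehat C\|_{\mathcal S}\operatorname{av}_j|F_j|^2\big)\lesssim hr\nu^2\le r\psi.$$

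For arbitrary signs $s_i,t_j$, put $\widehat C_s=\operatorname{av}_is_iU_i\otimes U_i$. Then

$$\operatorname{av}_{i,j}s_it_jx_{ij}e_{ij}\le\big(\operatorname{av}_j|\widehat C_sV_j^*|^2\big)^{1/2}\big(\operatorname{av}_j|F_j|^2\big)^{1/2}.$$

By Cauchy–Schwarz,

$$\operatorname{av}_j|\widehat C_sV_j^*|^2=\operatorname{av}_{i,i'}s_is_{i'}\langle U_i,U_{i'}\rangle\langle\widehat C'U_i,U_{i'}\rangle\le\|\widehat C\|_{\mathcal S}\big[\operatorname{tr}\{(\widehat C\widehat C')^2\}\big]^{1/2}.$$

The right side does not involve the signs, and its expectation is $\lesssim h^2$. Therefore

$$E\max_{s,t}\operatorname{av}_{i,j}s_it_jx_{ij}e_{ij}\lesssim h\sqrt r\,\nu\le r\psi.$$

This bounds both averages in the lemma.

*Case $r>\bar N^{2b}$.* Put $t=r/\psi$. Then

$$|R_{ij}|\le x_{ij}^4/t+2|x_{ij}e_{ij}|+\min(e_{ij}^2,t).\tag{S4}$$

By (S1), the first term has expectation at most $r^2/t=r\psi$.

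Define $\Lambda_i=\ell^{-1}\sum_{i'}|\langle U_i,U_{i'}\rangle|$. Since $Y_{m,m}^{(g)}$ is independent of $Y_0^{(g)}$, Assumption 1 gives

$$\|\langle U_i,U_{i+m}\rangle\|_2\le\min\{r,\ \sqrt r+r(\ell/m)^b\}.$$

Hence $\|\Lambda_i\|_2\lesssim r+\bar N\sqrt r\lesssim r$, because $r>\bar N^2$.

Selberg's inequality (see Bombieri, 1971) states that, for every vector $w$,

$$\sum_i\frac{\langle U_i,w\rangle^2}{\sum_{i'}|\langle U_i,U_{i'}\rangle|}\le|w|^2,$$

where terms with $U_i=0$ are omitted. Taking $w=F_j$ gives

$$E\operatorname{av}_{i,j}\frac{e_{ij}^2}{\Lambda_i}\lesssim\frac{r\nu^2}{\bar N}\le\psi^2.$$

By independence, $E(x_{ij}^2\Lambda_i)\le E(|U_i|^2\Lambda_i)\lesssim r^2$. Cauchy–Schwarz now yields $E\operatorname{av}_{i,j}|x_{ij}e_{ij}|\lesssim r\psi$.

Finally,

$$\min(e_{ij}^2,t)\le te_{ij}^2/\Lambda_i+t\,\mathbb I(\Lambda_i>t).$$

The expected average of the right side is $\lesssim t\psi^2+r^2/t=2r\psi$. Thus (S4) gives $E\operatorname{av}_{i,j}|R_{ij}|\lesssim r\psi$. ∎

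### S.2 Proofs of Theorems 1 and 4

*Step 1: decoupling.* Shift time by $u_0$. By joint stationarity, we may take the three intervals to be those with $u_0=0$. The change point becomes $k=k^*-u_0$. It is independent of the two stationary sequences and takes each value with probability at most $1/n$.

The interval $I_-$ precedes the break, and $I_+$ follows it. The fraction $\theta$ of $I$ up to $k$ lies in $[\theta_0/2,1-\theta_0/2]$.

For $i\in I$, define $Y_i^{(g)*}$ by replacing all innovations up to time $n$ with an independent copy. For $j\in I_+$, define $Y_j^*$ by replacing all innovations up to time $N-3n$ with another independent copy. The curves on $I_-$, the starred curves on $I$ and the starred curves on $I_+$ form three independent groups. Each replacement changes a curve by $\lesssim\sqrt r\,\nu$ in $L^4$.

Let $A=\widehat C_{I_-}-\widehat C^*_{I_+}$. For every $i\in I$, let $\xi_i^{(g)}$ be the score computed with $Y_i^{(g)}$ in place of $Y_i$. Write

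$$\xi_i^{(g)}=\langle A,X_i^{(g)*}\rangle+R_i^{(g)},\qquad a_i=|R_i^{(1)}|+|R_i^{(2)}|.$$

Apply Lemma 2 first with $U$ on $I_-$ and $V$ on $I$, and then with $U$ on $I$ and $V$ on $I_+$. After the second application, $Y_i^{(g)}$ must still be replaced by $Y_i^{(g)*}$. Both are independent of $Y_j^*$, so (S1) gives

$$E\big|\langle Y_i^{(g)},Y_j^*\rangle^2-\langle Y_i^{(g)*},Y_j^*\rangle^2\big|\lesssim r\nu.$$

Consequently, $E\sum_{i\in I}a_i\lesssim Nr\psi$.

Let $a^*(k)$ be the largest average of $a_i$ over a subinterval of $I$ containing $k$. The discrete Hardy–Littlewood inequality gives

$$\#\{k:a^*(k)>y\}\le2\sum_ia_i/y.$$

Since $k$ is independent of $(a_i)$,

$$P(a^*(k)>y)\lesssim r\psi/y.\tag{S5}$$

*Step 2: the main term.* With $g$ denoting the regime of $i$, write

$$\xi_i=\langle A,C^{(g)}\rangle+\eta_i+R_i^{(g)},\qquad\eta_i=\langle A,X_i^{(g)*}-C^{(g)}\rangle.$$

The first term drops by $d_A=\langle A,\Delta\rangle$ at $k$. We have $EA=\Delta$, and Lemma 1 and (S2) give

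$$\operatorname{Var}(d_A)\lesssim r\|\Delta\|_{\mathcal S}^2/\bar N,\qquad v:=E\langle\mathcal LA,A\rangle\lesssim\ell r\big(\|\Delta\|_{\mathcal S}^2+r/\bar N\big).$$

Conditioning on $A$ and $k$, Lemma 1 shows that the maximal partial sum of $m$ consecutive $\eta_i$ within one regime has second moment at most $mv$.

Let $\Omega_y$ be the event that

$$\big|d_A-\|\Delta\|_{\mathcal S}^2\big|\le y,\qquad a^*(k)\le y,\qquad\max_{k'\in I}\Big|\sum_{i\in I,\ i\le k'}\eta_i\Big|\le|I|\,y.$$

By (S5) and Chebyshev's inequality,

$$P(\Omega_y^c)\lesssim\frac{r\psi}{y}+\frac{r\psi\|\Delta\|_{\mathcal S}^2+r^2\psi^2}{y^2}.\tag{S6}$$

*Step 3: testing.* The CUSUM of the step function $\langle A,C^{(g)}\rangle$ has maximum $|I|\theta(1-\theta)\max(d_A,0)$. Thus, on $\Omega_y$,

$$\big|\widehat T-\theta(1-\theta)\|\Delta\|_{\mathcal S}^2\big|\le4y.$$

For Theorem 1(a), take $y=x/4$ in (S6). The quadratic term can be absorbed because probabilities are at most one.

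For Theorem 1(b), take $y=\theta_0\|\Delta\|_{\mathcal S}^2/40$. Then $P(\Omega_y^c)\lesssim r\psi/\|\Delta\|_{\mathcal S}^2$. Since $\theta(1-\theta)\ge\theta_0/4$, on $\Omega_y$ we have $\widehat T>\theta_0\|\Delta\|_{\mathcal S}^2/8\ge x$.

*Step 4: localization.* Keep the last value of $y$. We may assume $\|\Delta\|_{\mathcal S}^2\ge r\psi$, since Theorem 4 is otherwise trivial. On $\Omega_y$, we have $\min(\theta,1-\theta)d_A\ge10y$, and hence

$$S(k+m)-S(k)\le-\theta d_Am+4my+\Big|\sum_{i=k+1}^{k+m}\eta_i\Big|\le-6my+\Big|\sum_{i=k+1}^{k+m}\eta_i\Big|.$$

The corresponding bound holds to the left of $k$. On $\Omega_y$, an error of at least $w$ therefore requires one of these sums to be at least $6my$ for some $m\ge w$.

Split the values of $m$ into the ranges $[2^jw,2^{j+1}w)$. The probability is at most a constant times

$$\sum_{j\ge0}\frac{2^jwv}{(2^jwy)^2}\lesssim\frac{\ell r}{w\|\Delta\|_{\mathcal S}^2}.$$

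Adding $P(\Omega_y^c)$ proves Theorem 4. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

It suffices to obtain a total variation bound $O(\delta)$ for small $\delta$, with an absolute implied constant. We may assume $\bar N\ge N_0$. Otherwise, decrease $\ell$ to $N/N_0$, which shrinks the class and changes $\min(\psi,1)$ by a bounded factor.

Work in a subspace of dimension $d=2\lfloor r/2\rfloor$, with identity $\mathbf I$. Put

$$N'=\lceil(1+\delta)\bar N\rceil,\qquad\tau=c_1\min(\psi,1),\qquad M=\lceil d/\tau\rceil,$$

where $c_1$ is a small constant. We verify Assumption 1 up to constant factors. Multiplying all curves by one small constant at the end removes these factors.

*Step 1: the prior.* Let $\Sigma_1,\Sigma_2$ be independent, with $\Sigma_g^{-1}$ Wishart with $M+d+1$ degrees of freedom and scale $\mathbf I/M$.

The singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, lie in $\sqrt m\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For small $c_1$, it follows that with probability at least $1-\delta$,

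$$\mathbf I/2\preceq\Sigma_1,\Sigma_2\preceq2\mathbf I.\tag{S7}$$

The upper right $d/2\times d/2$ block of $M(\Sigma_1^{-1}-\Sigma_2^{-1})$ has the law of $\Gamma^\top\Gamma'$. Here $\Gamma,\Gamma'$ are independent standard Gaussian matrices of size $2(M+d+1)\times d/2$.

For independent standard normal $z_i$ and weights $w_i\ge0$, not all zero, Chernoff's bound gives

$$P\Big(\sum_iw_iz_i^2\le x\sum_iw_i\Big)\le\sqrt{ex}.$$

Apply this to $\|\Gamma^\top\Gamma'\|_{\mathcal S}^2$ given $\Gamma$, and then to $\|\Gamma\|_{\mathcal S}^2$. With probability at least $1-\delta$, we obtain $\|\Sigma_1^{-1}-\Sigma_2^{-1}\|_{\mathcal S}^2\gtrsim d^2/M$. Together with (S7), this implies

$$\|\Sigma_1-\Sigma_2\|_{\mathcal S}^2\gtrsim r\tau.\tag{S8}$$

The final prior is conditioned on (S7) and (S8). This costs at most $2\delta$ in total variation, so we calculate with the unconditioned prior.

*Step 2: the predictive recursion.* Draw $\Sigma$ from the inverse Wishart law above. Given $\Sigma$, let $V_1,V_2,\ldots$ be independent $N(0,\Sigma)$ vectors. Conjugacy (Anderson, 2003, Section 7.7) shows that this exchangeable sequence can also be generated by

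$$V_{a+1}=s_aH_a^{1/2}Z_{a+1},\qquad H_a=\frac{M\mathbf I+\sum_{j\le a}V_j\otimes V_j}{M+a},\qquad s_a^2=\frac{M+a}{\chi^2_{M+a+2}}.\tag{S9}$$

The standard Gaussian vectors $Z_a$ and the chi-squared variables are all independent. Each $V_a$ has the law of $s_0Z_1$. Hence $\|V_a\|_p\lesssim\sqrt d$ and $\|\langle V_a,u\rangle\|_p\lesssim|u|$.

Since $Es_a^2=1$, the sequence $H_a$ is a martingale. Its increments are

$$H_{a+1}-H_a=\frac{V_{a+1}\otimes V_{a+1}-H_a}{M+a+1},$$

and their Hilbert–Schmidt norms are $\lesssim d/M\le\tau$ in $L^p$. Hilbert-valued martingale differences satisfy $\|\sum_jd_j\|_p\le(p-1)(\sum_j\|d_j\|_p^2)^{1/2}$ (Burkholder, 1988). Therefore

$$\big\|\,\|H_a-\mathbf I\|_{\mathcal S}\big\|_p\lesssim\sqrt{N'}\,\tau,\qquad a\le N'.\tag{S10}$$

Also $\|s_a-1\|_p\lesssim M^{-1/2}$ and $\|H_a^{1/2}-\mathbf I\|_{\mathcal S}\le\|H_a-\mathbf I\|_{\mathcal S}$. It follows that

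$$\|V_{a+1}-Z_{a+1}\|_p\lesssim\sqrt{N'}\,\tau+\sqrt\tau,\qquad a<N'.\tag{S11}$$

*Step 3: imitation with memory length one.* Let $Q_j^\circ$ be the mixture law of independent Gaussian vectors whose covariance is $\Sigma_1$ up to time $j$ and $\Sigma_2$ afterwards. We construct a stationary sequence satisfying Assumption 1 with $\ell=1$, whose law $P^\circ$ satisfies

$$d_{\rm TV}\Big(P^\circ,\ \frac1{N'-1}\sum_{j=1}^{N'-1}Q_j^\circ\Big)=O(\delta)\tag{S12}$$

on the first $N'$ coordinates.

*Case A: $r\le\bar N^{2b-1}$.* Take the stationary sequence to be i.i.d. $N(0,\mathbf I)$. Here $\tau\le2c_1/\bar N$. For small $c_1$, we have $M\ge N'$, so $H_a\succeq\mathbf I/2$ for $a\le N'$.

Use convexity of the Kullback–Leibler divergence and the inequality $x-1-\log x\le(x-1)^2/x$. By (S10), one step of (S9) has expected divergence from $N(0,\mathbf I)$ at most

$$E\big(s_a^{-2}\|s_a^2H_a-\mathbf I\|_{\mathcal S}^2\big)\lesssim E\|H_a-\mathbf I\|_{\mathcal S}^2+d/M\lesssim N'\tau^2+\tau.$$

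The chain rule, applied on both sides of $j$, gives

$${\rm KL}(Q_j^\circ\,\|\,P^\circ)\lesssim(N'\tau)^2+N'\tau\lesssim c_1.$$

Pinsker's inequality proves (S12) when $c_1$ is small.

*Case B: $r>\bar N^{2b-1}$.* Now $1/\bar N\le\psi\le2\sqrt r\,\bar N^{-b-1/2}$. The right side of (S11) is therefore $\lesssim\sqrt{\bar N}\psi\lesssim\sqrt r\,\nu$.

Let $\beta_i$ be i.i.d. Bernoulli variables with mean $\pi=\delta/N'$, and put

$$g_i=\min\{h\ge0:\beta_{i-h}=1\}.$$

Run (S9), restarting whenever $g_i$ is divisible by $N'$. At time $i$, the recursion thus uses the preceding $a=g_i\bmod N'$ vectors, a fresh $Z_i$, and a fresh uniform variable to generate the chi-squared variable. This defines a stationary causal function $V_i$ of i.i.d. innovations. It is a martingale difference. Given the $\beta_i$, its cycles are independent copies of initial segments of (S9).

If one of $\beta_i,\ldots,\beta_{i-m+1}$ equals one, then $V_i=V_{i,m}$. In any case, both vectors use the same $Z_i$. Conditionally on all original and copied $\beta$ variables, both satisfy (S11). Hence

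$$\|V_i-V_{i,m}\|_p\lesssim\sqrt r\,\nu\,e^{-\delta m/(pN')}\lesssim\sqrt r\,m^{-b}.$$

This verifies Assumption 1 with $\ell=1$.

For $1\le j<N'$, consider the event

$$\beta_2=\cdots=\beta_{N'}=0,\qquad g_1\equiv N'-j\pmod{N'}.$$

These events are disjoint. Each has probability

$$(1-\pi)^{N'-1}\frac{\pi(1-\pi)^{N'-j}}{1-(1-\pi)^{N'}}\ge\frac{(1-\delta)^2}{N'}.$$

On this event, the window contains the last $j$ terms of one cycle and the first $N'-j$ terms of the next. By exchangeability, its conditional law is exactly $Q_j^\circ$. Thus

$$P^\circ\ge\frac{(1-\delta)^2}{N'}\sum_{j=1}^{N'-1}Q_j^\circ$$

as measures, which proves (S12).

*Step 4: slowing down time.* Mark the integers independently with probability $1/\ell$. Given a model $f$, define the slowed model at time $i$ by applying $f$ to the innovations at the marked times up to $i$, most recent first. The sequence advances at marked times and repeats its last curve otherwise. Its marginal law is unchanged.

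Among the last $m$ times, the number of marks is $B\sim{\rm Bin}(m,1/\ell)$. Given the marks, the slowed curve and its $m$-approximation have the joint law of $(Y_0,Y_{0,B})$. If $f$ satisfies Assumption 1 with memory length one, their $L^p$ distance is

$$\lesssim\sqrt r\,\{E(1+B)^{-bp}\}^{1/p}\lesssim\sqrt r\,(\ell/m)^b.\tag{S13}$$

The last step follows from $E(1+B)^{-s}\le s!(\ell/m)^s$ for positive integers $s$, and Jensen's inequality.

Let $P_0$ be the law of the slowed stationary sequence. For the alternatives, slow down two independent i.i.d. Gaussian sequences with covariances $\Sigma_1$ and $\Sigma_2$. By (S7) and (S13), all these models satisfy Assumption 1 after scaling. Part (a) follows from (S8).

Let $\mu=(\mu_2,\ldots,\mu_N)$ record the marks, and put $L=\sum_i\mu_i$. Let $\mathcal R_\mu$ be the map that repeats the first $L+1$ terms of a sequence according to $\mu$. A break at $k$ produces a fresh curve at $k+1$, exactly as conditioning on $\mu_{k+1}=1$ does. Therefore

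$$P_0=E(\mathcal R_\mu P^\circ),\qquad\frac1{N-1}\sum_{k=1}^{N-1}Q_k=\frac{\ell}{N-1}E\sum_{j=1}^L\mathcal R_\mu Q_j^\circ.\tag{S14}$$

For large $N_0$, we have $|L-\bar N|\le\delta\bar N/2$ with probability at least $1-\delta$. On this event,

$$L<N',\qquad\frac{L}{N'-1}=1+O(\delta),\qquad\frac{\ell(N'-1)}{N-1}=1+O(\delta).$$

By (S12), the contributions of this event to the two measures in (S14) differ by $O(\delta)$. Each contribution has mass $1-O(\delta)$, so the remaining parts have mass $O(\delta)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Apply Theorem 2 with tolerance $\delta'$. A level $\alpha$ test $\varphi$ satisfies

$$\sum_{k\in\mathbb K}E_{Q_k}\varphi\le(N-1)(\alpha+\delta').$$

Since $|\mathbb K|\ge(1-2\theta_0)N-1$, small $\delta'$ and large $N_0$ give the required power bound for some $Q_k$. It then holds for some pair in the support of the prior. ∎

### S.4 Proof of Theorem 3

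The eight intervals $I_l$ and $I_l+2n$ are separated by gaps of length at least $n$. The first four precede the break, and the last four follow it. In each interval after the first, replace all innovations up to the end of the preceding interval with a fresh independent copy. The resulting starred stretches are independent, and $\|Y_i-Y_i^*\|_2\lesssim\sqrt r\,\nu$.

Suppose that $U=\sum_au_a\zeta_a$ and $V=\sum_av_a\zeta_a$ are linear in independent variables as in Assumption 2. Expanding the quadratic form gives

$$\operatorname{Var}\langle U,V\rangle\le\kappa_4\sum_{a,a'}\langle u_a,v_{a'}\rangle^2\le\kappa_4\|\operatorname{Cov}(V)\|_{\rm op}E|U|^2.$$

Apply this to both terms of

$$G_{ij}-G_{ij}^*=\langle Y_i-Y_i^*,Y_j\rangle+\langle Y_i^*,Y_j-Y_j^*\rangle.$$

We obtain $\operatorname{Var}(G_{ij}-G_{ij}^*)\lesssim r\nu^2$.

For the pairs occurring in $\widehat T_{\rm lin}$, joint stationarity gives $EG_{ij}=EG_{i+2n,j+2n}$. Independence gives $EG_{ij}^*=0$ and $\|G_{ij}^*\|_2\le\sqrt r$, and likewise for the shifted pair. Thus $G_{ij}-G_{i+2n,j+2n}$ differs from its starred version by a *centered* variable of $L^2$ norm $\lesssim\sqrt r\,\nu$. Consequently,

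$$E|\widehat T_{\rm lin}-\widehat T_{\rm lin}^*|\lesssim r\nu\le r/\bar N.$$

On $\mathcal H\oplus\mathcal H$, let $B_l$ be the sample covariance of $(Y_i^*,(-1)^{l+1}Y_{i+2n}^*)$ over $i\in I_l$. Then

$$\widehat T_{\rm lin}^*=\tfrac12\langle B_1-B_3,\,B_2-B_4\rangle.$$

The two factors are independent, and each has mean $\Delta\oplus\Delta$. Hence $E\widehat T_{\rm lin}^*=\|\Delta\|_{\mathcal S}^2$.

After division by two, the paired curves satisfy Assumption 1. Lemma 1 therefore gives $\|\operatorname{Cov}(B_l)\|_{\mathcal S}\lesssim r/\bar N$, and

$$\operatorname{Var}(\widehat T_{\rm lin}^*)\lesssim r\|\Delta\|_{\mathcal S}^2/\bar N+r^2/\bar N^2.$$

This proves the error bound. The testing statement follows from Markov's inequality.

For the lower bound, take $\ell=1$ and $\tau=c_1/N$ in Section S.3. Case A then applies for every $r$, because it only uses $\tau\le2c_1/\bar N$. All models in that case are independent and Gaussian. ∎

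### S.5 Proof of Theorem 5

*Part (a).* We may assume $w\le1/2$. Fix a large integer $J$, and suppose that $r\ge2J$. Apply Theorem 2 in $J$ orthogonal subspaces, with $r/J$ in place of $r$ and with tolerance $\delta'$.

Use the alternative $Q_k$ in subspace $l$ and independent copies of $P_0$ in the others. Add the components and divide by $J$. Call the resulting law $P_{k,l}$. It is a mixture of models in $\mathcal P(r,\ell)$, each with $\|\Delta\|_{\mathcal S}^2\ge c_Jr\min(\psi,1)$.

Replace each copy of $P_0$ by $(N-1)^{-1}\sum_kQ_k$. This costs at most $J\delta'$ in total variation. After also averaging over $k$, the data contain independent uniform break times $k_1,\ldots,k_J$, and their joint law with the data no longer depends on $l$. Hence

$$\frac1{J(N-1)}\sum_{l=1}^J\sum_{k=1}^{N-1}P_{k,l}(|\tilde k-k|\le wN)\le J\delta'+E\sup_x\frac{\#\{l:|k_l-x|\le wN\}}{J}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the last expectation is at most $(2wN+1)/(N-1)+O(J^{-1/2})$. Restrict the sum to $k\in\mathbb K$. Choosing $J$ large, then $\delta'$ small, and then $N_0$ large proves (a).

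*Part (b).* Let $d=\lfloor r\rfloor$ and $0<t\le1/8$. Take independent $Z_i\sim N(0,\mathbf I_d)$ and uniform variables $U_i$, and put

$$Y_i^{(1)}=\kappa\,\mathbb I(U_i\le1/2)Z_i,\qquad Y_i^{(2)}=\kappa\,\mathbb I(U_i\le1/2+t)Z_i.$$

Slow down both sequences with the same marks. By (S13), the model lies in $\mathcal P(r,\ell)$ for a small constant $\kappa$. Choose $t$ so that $\|\Delta\|_{\mathcal S}^2=\kappa^4dt^2=\varrho^2$.

Compare the change points $k=\lceil N/4\rceil$ and $k+m$, where $m=\lfloor\ell/(32t^2)\rfloor$. The conditions on $\varrho$ ensure that $2\le m\le N/4$, so both points belong to $\mathbb K$.

Modify each law by assigning every run between marks to the regime of its first index. At most one run straddles the break, so each law changes by at most $t$ in total variation. Even when the marks are revealed, the modified laws have Kullback–Leibler divergence at most

$$(m/\ell)\,4t^2\le1/8.$$

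By Pinsker's inequality, the original laws are at total variation distance at most $1/4+2t\le1/2$. Under one of them, the error is therefore at least $m/2$ with probability at least $1/4$. Since $m\asymp\ell r/\varrho^2$, this proves (b). ∎

### S.6 Proof of Theorem 6

Let $\widetilde Y_i=D^{\gamma/2}\Pi_DY_i$. Assumption 3 and Minkowski's inequality give, in either regime,

$$\|\langle\widetilde Y_0,u\rangle\|_p\le|u|,\qquad\|\widetilde Y_0\|_p^2\le D^\gamma\sum_{j=D}^{2D-1}j^{-\gamma}\le D,$$

and

$$\|\widetilde Y_0-\widetilde Y_{0,m}\|_p\le D^{\gamma/2}m^{-b}=\sqrt D\,(\ell_D/m)^b.$$

Thus the filtered model belongs to $\mathcal P(D,\ell_D)$. Its break has squared norm $D\varepsilon_D^2$, and its value of $\psi$ is $\psi_D$.

Conversely, take any model in $\mathcal P(D,\ell_D)$ supported on the band. Multiplication by $(2D)^{-\gamma/2}$ gives a model satisfying Assumption 3. If the original break is $\widetilde\Delta$, the new one has

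$$\varepsilon_D^2=4^{-\gamma}\|\widetilde\Delta\|_{\mathcal S}^2/D.$$

The upper and lower bounds of Section 3 therefore both transfer to the band.

Part (a) follows from Theorem 1 and Corollary 1. If $D=o(N^\omega)$, then $\psi_D\to0$. Part (b) then follows from Theorem 1 with $x=\theta_0\varepsilon^2D/8$, Theorem 4 and Theorem 5(b). If $D\ge N^\omega$, then $\psi_D\ge1$, and part (c) follows from Corollary 1 and Theorem 5(a).

Filtering preserves Assumption 2, so Theorem 3 gives consistent tests whenever $\ell_D=o(N)$. For independent Gaussian curves, the filtered model satisfies Assumption 1 with $\ell=1$ in every band. This proves (d). ∎
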